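# Agnostic System Identification with Locally Accurate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple model of a complex system is usually accurate in some places and wrong in others. The agnostic guarantee of Ross and Bagnell (2012) charges the model class for its error on all of the training data, and multiplies that error by a distribution mismatch coefficient $c$. We give an iterative method that learns a model together with an *error bar* saying where to trust it. Given $K$ candidate pairs and $N$ transitions, it competes with any policy up to two terms: the best valid error bar averaged along that policy, with no factor $c$, and a term of order $\sqrt{c\log K/N}$. The model may be arbitrarily wrong wherever the bar disclaims it. The guarantee extends to invalid bars and to any online learner of models. For deterministic models and a finite policy class, we obtain a bound that needs no error bars. Lower bounds show that the rate is optimal up to logarithms, and that no offline method has such a guarantee.

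## 1. Introduction

Model-based reinforcement learning (MBRL) fits a model to observed transitions and plans in it. The planner tends to move toward states where the model is too optimistic, so a good fit need not produce a good controller. Ross and Bagnell (2012) address this with a version of DAgger that trains an online learner on an equal mixture of an exploration distribution $\nu$ and the current policy's distribution. For the log loss, their main theorem states that the mixture $\bar\pi$ of the learned policies satisfies, for every policy $\pi'$,

$$J(\bar\pi)\le J(\pi')+\bar\epsilon^{\pi'}_{\rm oc}+c^{\pi'}_\nu H\sqrt{2(\bar\epsilon_{\rm mdl}+\bar\epsilon_{\rm rgt})}.\tag{1}$$

Here $\bar\epsilon^{\pi'}_{\rm oc}$ is the planning error, $c^{\pi'}_\nu$ measures how well $\nu$ covers $\pi'$, $H$ is a horizon factor and $\bar\epsilon_{\rm rgt}$ is the learner's average regret. The modeling error $\bar\epsilon_{\rm mdl}$ is the least KL error of a single model on all of the training distributions.

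This modeling error can be large even when the class is adequate for the task. A linear model may describe a hovering helicopter very well, yet (1) also asks it to describe every crash during training and every irrelevant state that $\nu$ visits.

We show that the class need not be charged for these errors. An error bar is a function $b$ from state-action pairs to $[0,1]$, where $b=1$ means that the model makes no claim. Given a finite class $\mathcal B$ of bars, our method guarantees, simultaneously for all $b\in\mathcal B$ and all $\pi'$,

$$J(\hat\pi)\le J(\pi')+\bar\epsilon^{\pi'}_{\rm oc}+2H\,\mathbb E_{D_{\pi'}}[b]+\tfrac72H\sqrt{c^{\pi'}_\nu\Big(\bar\epsilon^{\,b}_{\rm mdl}+\bar\epsilon^{\,b}_{\rm rgt}+O\big(\tfrac{\log(N|\mathcal B|/\delta)}{N}\big)\Big)}\tag{2}$$

with probability $1-\delta$. In (2), $D_{\pi'}$ is the state-action distribution of $\pi'$, and the KL errors are weighted by $(1-b)^2$. The choice $b\equiv0$ gives a bound of the form (1), with $\sqrt{c^{\pi'}_\nu}$ in place of $c^{\pi'}_\nu$. Other choices discard the error in regions that $\pi'$ avoids, and can reduce the error floor from a constant to zero.

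The method is a small betting market in which the candidates bet against the planner's predictions. We first give notation and related work, and analyze planning with a known error bar. We then present the market, a second method for deterministic models, and the lower bounds. All proofs are in the supplementary material.

## 2. Background and Notation

The system is an MDP with states $S$, actions $A$, unknown transitions $T$, initial distribution $\mu$, known cost $C$ and discount $\gamma\in[\frac12,1)$. We write $z=(s,a)$, and $T_z$ for the next-state distribution. All functions are assumed measurable.

A policy $\pi$ has discounted state-action distribution $D_\pi$ and total cost $J(\pi)=\mathbb E_{D_\pi}[C]/(1-\gamma)$. We sample from $D_\pi$ by running $\pi$ from $\mu$ and stopping with probability $1-\gamma$ at each step. We can also sample from $\nu$. The mismatch coefficient $c^\pi_\nu\ge1$ is the least $c$ with $D_\pi\le c\nu$. The mixture $\bar\pi$ of $\pi_{1:N}$ picks one of them uniformly and follows it throughout.

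For costs with range $C_{\rm rng}$, the horizon factor is $H=\gamma C_{\rm rng}/(1-\gamma)^2$. We rescale costs to $[0,1-\gamma]$, so that total costs lie in $[0,1]$ and $H=\gamma/(1-\gamma)\ge1$. Our upper bounds have the same form in the original units.

The model class is $\mathcal T$. For a model $M$, let $MV(z)=\mathbb E_{s'\sim M_z}[V(s')]$ and $e_M(z)=\frac12\|T_z-M_z\|_1$. Then $|MV-TV|\le e_M$ for every $V:S\to[0,1]$. A pair $(M,b)$ is **valid** if $e_M\le b$ everywhere. The learner is never told which pairs are valid.

**Related Work:** Vemula et al. (2023) improve the method of Ross and Bagnell with cheaper planning and a value-aware loss. Lemma 3.1 is a version of their decomposition. Dann et al. (2026) train a model against adversarial policies. In both works, one model is still judged on the whole training distribution.

Pessimistic offline methods need only single-policy coverage when $T\in\mathcal T$ (Uehara and Sun, 2022). In that case Wang et al. (2024) obtain a $\sqrt c$ dependence and a better horizon dependence than ours. Song et al. (2023) combine offline and online data under Bellman completeness. Amortila et al. (2024) remove the factor $c$ from misspecification in regression and value-based RL, provided the error is uniformly small on the whole domain. That condition corresponds to a constant error bar.

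Planning with a penalty that bounds the model error is well established (Yu et al., 2020; Kidambi et al., 2020; Jin et al., 2021). There, a valid penalty is either supplied or derived from a well-specified model. We compete with the best valid one among exponentially many candidates. Jiang (2018) and Vemula et al. (2020) find the faults of one given model by interaction, with bounds that grow with the number of faulty pairs or the size of the state space. Krishnamurthy et al. (2025) show that a policy class and an exploration distribution alone do not suffice for sample-efficient learning.

Our update draws on several older ideas. These are experts that may abstain (Freund et al., 1997), markets of Kelly bettors (Beygelzimer et al., 2012), and hypotheses that bid with an allowance (Oesterheld et al., 2023). Its unequal promotion and demotion rates resemble those used with Winnow-type updates and apple tasting (Littlestone, 1988; Helmbold et al., 2000; Chase and Mehalel, 2024).

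## 3. Planning with a Known Error Bar

Suppose we are handed one pair $(M,b)$. A simple algorithm replaces the expected next value by $P=\min\{1,MV+b\}$, solves $V(s)=\min_a[C(s,a)+\gamma P(s,a)]$, and returns the greedy policy $\hat\pi$.

### 3.1 Analysis

We use a decomposition that applies to any prediction $P$. Given $V:S\to[0,1]$, $P:S\times A\to[0,1]$ and a policy $\pi$, put $Q=C+\gamma P$. The optimal control (OC) error is

$$\epsilon^{\pi'}_{\rm oc}=\frac{\mathbb E_{D_\pi}[Q-V]-\mathbb E_{D_{\pi'}}[Q-V]}{1-\gamma}.$$

If $\pi$ is greedy for $Q$ and $|V-\min_aQ|\le\zeta$, then $\epsilon^{\pi'}_{\rm oc}\le2\zeta/(1-\gamma)$. An exact solution therefore has $\epsilon^{\pi'}_{\rm oc}\le0$.

**Lemma 3.1.** *For every policy $\pi'$,*
$$J(\pi)-J(\pi')=\epsilon^{\pi'}_{\rm oc}+H\big(\mathbb E_{D_\pi}[TV-P]+\mathbb E_{D_{\pi'}}[P-TV]\big).$$

**Corollary 3.1.** *The simple algorithm satisfies, for every $\pi'$,*
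$$J(\hat\pi)\le J(\pi')+H\,\mathbb E_{D_{\pi'}}[b+e_M]+H\,\mathbb E_{D_{\hat\pi}}[(e_M-b)_+].$$

For a valid pair the last term vanishes, and we recover essentially the guarantee of Yu et al. (2020). The remaining term involves only the places that $\pi'$ visits.

**Drawback of a Known Bar:** Someone must supply a valid pair, and transitions from $\nu$ cannot identify one. A model may be right on everything that $\nu$ samples and wrong on other pairs that its bar also vouches for. Theorem 6.1 makes this precise.

## 4. A Market Method for Agnostic MBRL

We use a finite or countable set of *experts* $k$, with prior weights $p_k>0$ summing to at most 1. At iteration $i$, expert $k$ announces a model $M_{ik}$ and a bar $b_{ik}$. These may depend on everything observed earlier, so an expert can be a fixed pair or an online learner. Each expert holds wealth $W_{ik}$, initially $p_k$.

For a value function $V$, expert $k$ quotes $u_{ik}=M_{ik}V+b_{ik}$ as an upper bound on $TV$. The market's prediction is

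$$P(z)=\max\Big\{q\in[0,1]:\ \sum_kW_{ik}\,(q-u_{ik}(z))_+\le1\Big\}.\tag{3}$$

A low prediction requires enough wealth to vouch for it. An expert with $b_{ik}(z)=1$ plays no part at $z$.

**Algorithm 1 (Market).** The input is $\kappa\in(0,1]$. For $i=1,\dots,N$:

1. Solve, possibly approximately, $V(s)=\min_a[C(s,a)+\gamma P(s,a)]$, with $P$ given by (3). Obtain $V_i:S\to[0,1]$ and a policy $\pi_i$.
2. Let $u_{ik}$ and $P_i$ be the quotes and the prediction for $V_i$. Set $g_{ik}=(P_i-u_{ik})_+$.
3. Sample $z_i\sim D_{\pi_i}$, $s_i'\sim T_{z_i}$ and $\tilde z_i\sim\nu$.
4. Update
$$W_{i+1,k}=W_{ik}\Big(1+\tfrac14g_{ik}(z_i)\big(P_i(z_i)-V_i(s_i')\big)+\tfrac{3\kappa}{16}g_{ik}(\tilde z_i)\Big).$$

The first correction in step 4 settles a bet on the observed transition. The second is a small subsidy for experts that offer to lower the prediction on $\nu$. The update does not use the successor of $\tilde z_i$, so with fixed experts the system never has to be reset to $\nu$.

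**The Control Problem:** The sum in (3) is the largest value of $\sum_{k\in F}W_{ik}(q-u_{ik})$ over sets $F$ of experts. Hence

$$P=\min\Big\{1,\ \inf_{F\neq\emptyset}\frac{1+\sum_{k\in F}W_{ik}u_{ik}}{\sum_{k\in F}W_{ik}}\Big\}.$$

Step 1 is thus an ordinary OC problem with more actions. The planner either gives up or chooses a coalition $F$. It then follows the coalition's average model, and pays its average bar plus the reciprocal of its wealth. In particular, value iteration is a $\gamma$-contraction.

### 4.1 Analysis

We ask whether the market does as well as Corollary 3.1 would with the best expert. Write $e_{ik}=e_{M_{ik}}$, and let $\bar\epsilon^{\pi'}_{\rm oc}$ be the average OC error over the iterations. Define

$$\bar\epsilon^{\pi'}_{\rm cmp}(k)=\frac1N\sum_i\mathbb E_{D_{\pi'}}[b_{ik}+e_{ik}],\qquad \bar\epsilon_{\rm exc}(k)=\frac1N\sum_i\mathbb E_{D_{\pi_i}}\big[(e_{ik}-b_{ik})_+^2\big].$$

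The first quantity is measured along the comparator. The second counts only error in excess of the bar, and is zero for a valid pair. Fix $\delta\in(0,1)$ and let $L_k=\log\frac{2(N+1)}{\delta p_k^2}$.

The experts cannot lose more than they are given. This limits how optimistic the predictions can be on the learned policies.

**Lemma 4.1.** *The total wealth never exceeds $N+1$. With probability at least $1-\delta/2$,*
$$\frac1N\sum_i\mathbb E_{D_{\pi_i}}[TV_i-P_i]\le\frac{3\kappa}4+\frac4N+\sqrt{\frac{2\log(2/\delta)}N}.$$

A valid expert makes only favorable bets. If it often undercut the prediction on $\nu$, the subsidy would make it exponentially rich, which Lemma 4.1 forbids.

**Lemma 4.2.** *With probability at least $1-\delta/2$, for all $k$,*
$$\frac1N\sum_i\mathbb E_\nu[g_{ik}]\le\frac1\kappa\Big(\bar\epsilon_{\rm exc}(k)+\frac{11L_k}N\Big).$$

Together these give the main theorem.

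**Theorem 4.1.** *With probability at least $1-\delta$, for every expert $k$ and every policy $\pi'$ with $c^{\pi'}_\nu<\infty$,*
$$J(\bar\pi)\le J(\pi')+\bar\epsilon^{\pi'}_{\rm oc}+H\Big[\bar\epsilon^{\pi'}_{\rm cmp}(k)+\kappa+\frac{c^{\pi'}_\nu}\kappa\Big(\bar\epsilon_{\rm exc}(k)+\frac{16L_k}N\Big)\Big].$$

The theorem assumes nothing about the accuracy of any expert. No error under $\nu$ appears, and the comparator term is not multiplied by $c^{\pi'}_\nu$.

**Choosing the Subsidy:** Neither the errors nor $c^{\pi'}_\nu$ need to be known. Run $G=1+\lceil\log_2\sqrt N\rceil$ copies of Algorithm 1, with $\kappa=1,\frac12,\dots,2^{1-G}$. Let $\hat\pi$ be the mixture policy of the copy with the smallest $\sum_iC(z_i)$. Put $L_k'=L_k+\log(2G)$. In the next two corollaries, each barred quantity stands for its maximum over the copies.

**Corollary 4.1.** *With probability at least $1-\delta$, for all $k$ and $\pi'$,*
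$$J(\hat\pi)\le J(\pi')+\bar\epsilon^{\pi'}_{\rm oc}+H\bar\epsilon^{\pi'}_{\rm cmp}(k)+\tfrac52H\sqrt{c^{\pi'}_\nu\big(\bar\epsilon_{\rm exc}(k)+16L_k'/N\big)}.$$

**Using an Online Learner:** Let $\mathcal T$ be arbitrary and $\mathcal B$ countable. For each $b\in\mathcal B$, create an expert that announces $b$ together with the output of an online learner for the losses

$$\mathcal L^b_i(M)=\mathbb E_{z\sim\rho_i}\big[(1-b(z))^2\,\mathrm{KL}(T_z\|M_z)\big],\qquad\rho_i=\tfrac12\nu+\tfrac12D_{\pi_i}.$$

Up to a term independent of $M$, this is a weighted log loss on the transitions that DAgger collects. Let $\bar\epsilon^{\,b}_{\rm mdl}=\inf_{M\in\mathcal T}\frac1N\sum_i\mathcal L^b_i(M)$, and let $\bar\epsilon^{\,b}_{\rm rgt}$ be the learner's average regret on these losses. We obtain (2).

**Corollary 4.2.** *With probability at least $1-\delta$, for all $b\in\mathcal B$ and all $\pi'$,*
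$$J(\hat\pi)\le J(\pi')+\bar\epsilon^{\pi'}_{\rm oc}+2H\,\mathbb E_{D_{\pi'}}[b]+\tfrac72H\sqrt{c^{\pi'}_\nu\big(\bar\epsilon^{\,b}_{\rm mdl}+\bar\epsilon^{\,b}_{\rm rgt}+16L_b'/N\big)}.$$

**Finite Classes:** For fixed pairs, we get a bound that does not depend on the learned policies at all.

**Corollary 4.3.** *Let the experts be $K$ fixed pairs with a uniform prior, and solve each OC problem exactly. Let $L=\log(2K^2(N+1)/\delta)$, $c\ge1$, $N\ge16cL$ and $\kappa=4\sqrt{cL/N}$. With probability at least $1-\delta$, for every valid pair $(M,b)$ in the class and every $\pi'$ with $c^{\pi'}_\nu\le c$,*
$$J(\bar\pi)\le J(\pi')+H\,\mathbb E_{D_{\pi'}}[b+e_M]+8H\sqrt{cL/N}.$$

This matches Corollary 3.1 for the best valid pair, with leading constant 1. Suitable bars can often be generated mechanically.

1. *Uniform error.* Pair each model in a finite $\mathcal T$ with the constant bars $0,\frac1N,\dots,1$. The modeling term is at most $H(\min_M\sup_z\|T_z-M_z\|_1+1/N)$, with no factor $c$.

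2. *A model that is right along one policy.* Let $S$ and $A$ be countable, $\mu$ known, and $\mathcal T$ and a policy class $\Pi$ finite. For each $(M,\pi)$, let $b=0$ on the pairs that $\pi$ can reach in $M$, and $b=1$ elsewhere. Suppose some $M$ equals $T$ on the support of $D_{\pi'}$, where $\pi'\in\Pi$. By induction on time, $\pi'$ reaches the same pairs in $M$ as in $T$. The corresponding pair is then valid and its modeling term is zero. So $\tilde O(cH^2\log(|\mathcal T||\Pi|/\delta)/\epsilon^2)$ transitions suffice to come within $\epsilon$ of $\pi'$, however wrong all the models are elsewhere.

## 5. Deterministic Models without Error Bars

Ross and Bagnell also treat finite MDPs with deterministic models. There $e_M(z)$ is the probability that $M(z)$ mispredicts the next state, and their bound is $2c^{\pi'}_\nu H$ times the error rate on all training data. In this setting we can use the *average* error along the comparator alone. The true system may still be stochastic.

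Let $S$, $A$ and $\mathcal T$ be finite, let $\mu$ be known, and let $\Pi$ be a finite class of stationary policies. The experts are the $K=|\mathcal T||\Pi|\ge2$ pairs $k=(M_k,\pi^k)$, each with initial weight $W_k=1/K$. Let $q_k$ and $J_k$ be the discounted distribution and the total cost of $\pi^k$ in $M_k$.

**Algorithm 2.** The inputs are $c\ge1$ and $\eta>0$. For $i=1,\dots,N$:

1. Put $p_k=W_k/\sum_jW_j$ and $q=\sum_kp_kq_k$. Let $r_k=q_k/q$, with $0/0=0$, and $\hat r_k=\min\{r_k,\frac1{4\eta}\}$.
2. Let $\pi_i(a|s)=q(s,a)/\sum_{a'}q(s,a')$, arbitrary where undefined. Let $\bar M_z(s')=\sum_kp_kr_k(z)\mathbf 1\{M_k(z)=s'\}$.
3. Sample $z_i\sim D_{\pi_i}$, $s_i'\sim T_{z_i}$ and $\tilde z_i\sim\nu$. Let $w_i$ be the product of $\bar M_z(s')$ over the transitions $(z,s')$ that precede $z_i$ on its trajectory.
4. Multiply each $W_k$ by $1-\eta\ell_k+12c\eta^2\hat r_k(\tilde z_i)$, where
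$$\ell_k=J_k/H+\mathbb E_q[r_k-\hat r_k]+w_i\,\hat r_k(z_i)\,\mathbf 1\{s_i'\ne M_k(z_i)\}.$$

The update combines importance weighting (Auer et al., 2002) with the Prod rule (Cesa-Bianchi et al., 2007). The subsidy resembles the Soft-Bayes update (Orseau et al., 2017).

### 5.1 Analysis

The factor $w_i$ ensures that no expert is charged at a pair more often than it predicted visiting that pair. This is what removes the learned policies from the modeling error.

**Theorem 5.1.** *Let $N\ge4c\log K$ and $\eta=\sqrt{\log K/(20cN)}$. For every $\pi'\in\Pi$ with $c^{\pi'}_\nu\le c$,*
$$\mathbb E[J(\bar\pi)]\le J(\pi')+\frac{5H}{2(1-\gamma)}\min_{M\in\mathcal T}\mathbb E_{D_{\pi'}}[e_M]+9H\sqrt{\frac{c\log K}N}.$$

The modeling term involves neither $\nu$, nor $c$, nor the learned policies. It does carry one more factor of $1/(1-\gamma)$.

## 6. Lower Bounds

In this section a learner knows everything except $T$ and $\nu$. It receives $n$ transitions from $\nu$. It also receives $N$ transitions from distributions $D_\pi$ that it chooses adaptively, which is how Ross and Bagnell count samples. It may output any policy.

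**Theorem 6.1.** *Let $c\ge3$, and let $d\ge1$, $m\ge c/(1-\gamma)$ and $n,N\ge0$ be integers. There are a model $M$, a class of $K=m^d$ bars and a family of finite instances, in all of which $M=T$ on the support of $\nu$, such that the following hold for every learner.*

*(a) Suppose that $N=0$, or that $m\ge3cH^2/d$ and $N\le dm^2/(4c)$. On some instance, the expected regret against a policy $\pi'$ with $c^{\pi'}_\nu\le c$ is at least $Hc/(32m)$. Yet one of the bars is valid and vanishes on the support of $D_{\pi'}$.*

*(b) For any $N$, there is an instance on which the expected regret against an optimal policy is at least $Hc/(32m)$, and which has the following property. There are bars $b_1,\dots,b_m$ in the class and optimal policies $\pi'_1,\dots,\pi'_m$ with $c_\nu^{\pi'_l}\le c$ and $\mathbb E_{D_{\pi'_l}}[b_l+e_M]=0$. For every mixture $D$ of policy distributions, $\min_l\mathbb E_D[(e_M-b_l)_+^2]\le c/(8m^2)$.*

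The theorem has three consequences.

- *The rate is optimal up to logarithms.* For large $N$, take $m=\lceil2\sqrt{cN/d}\rceil$ in (a). The regret is at least $\frac H{96}\sqrt{c\log K/(N\log m)}$, which matches Corollary 4.3. The instances are of the kind in its second example.
- *Interaction is necessary.* With $N=0$ and $m=\lceil c/(1-\gamma)\rceil$, the regret is at least $\gamma/64$ for any $n$. This also applies to every method that uses on-policy data only to choose a model from $\mathcal T=\{M\}$, including DAgger. Algorithm 1 has vanishing regret uniformly on these instances.
- *The excess term is necessary.* In (b), the regret is at least $\frac H{12}\sqrt{c\,\bar\epsilon_{\rm exc}}$ for the best bar, however many samples are taken. This matches Corollary 4.1 up to a constant.

The next result shows that Theorem 5.1 cannot extend to stochastic models. It uses a combination lock with hidden state types, in the spirit of Krishnamurthy et al. (2025).

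**Theorem 6.2.** *Let $h=\lfloor1/(1-\gamma)\rfloor$, $\epsilon>0$, $n\ge0$ and $N<2^{h-1}$. There are a stochastic model $M$, a class $\Pi$ of $2^h$ policies and a family of finite instances with the following properties. Each instance has a $\pi'\in\Pi$ with $c^{\pi'}_\nu\le4h$, $\mathbb E_\nu[e_M]\le\epsilon$ and $\mathbb E_{D_{\pi'}}[e_M]\le\epsilon$. Every learner has expected regret at least $1/10$ against $\pi'$ on some instance, even if it observes $N$ complete trajectories.*

## 7. Discussion

When DAgger fails against a well-covered policy despite accurate planning, its guarantee says that no model fits the aggregate data. When Algorithm 1 fails, the conclusion is stronger: no candidate is even a valid description of the region that this policy uses. The class of bars can be exponentially large, since only its logarithm enters the sample size.

The improvement has costs. Each backup consults all the experts, and our OC error is a Bellman residual, whereas (1) only needs near-optimality from $\mu$ in the model. Corollary 4.2 strengthens the KL form of the earlier theorem, up to a constant and a vanishing term. The $L_1$ and classification forms are linear in the error, and can be smaller when one model fits nearly all of the data. Adding DAgger's output as one more candidate in the final selection retains those forms, up to the error of estimating its cost.

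## 8. Conclusion

We gave an MBRL method whose agnostic guarantee depends on how well the class describes the region used by a good policy. It accepts any online learner of models, removes the mismatch coefficient from the error covered by a valid bar, and has an optimal rate up to logarithms. We leave open whether the extra horizon factor in Theorem 5.1 is needed, and whether large structured classes of bars can be handled in polynomial time.

# Supplementary Material

Throughout, $\mathbb E_i$ conditions on everything that precedes the sampling step of iteration $i$.

## A. Proofs for Section 3

**Proof of Lemma 3.1.** Every policy satisfies $\mathbb E_{D_\pi}[V]=(1-\gamma)\mathbb E_\mu[V]+\gamma\mathbb E_{D_\pi}[TV]$. Therefore
$$(1-\gamma)\big(J(\pi)-\mathbb E_\mu[V]\big)=\mathbb E_{D_\pi}[C+\gamma TV-V]=\mathbb E_{D_\pi}[Q-V]+\gamma\,\mathbb E_{D_\pi}[TV-P].$$
Subtract the same identity for $\pi'$ and divide by $1-\gamma$. ∎

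**Proof of Corollary 3.1.** For $P=\min\{1,MV+b\}$ we have $TV-P\le(e_M-b)_+$ and $P-TV\le b+e_M$. Apply Lemma 3.1. ∎

## B. Proofs for Section 4

Quotes are nonnegative, so $q=0$ is feasible in (3) and $g_{ik}\in[0,1]$. Each update factor lies in $[\frac34,\frac{23}{16}]$, so wealth stays positive and summable. The sum in (3) is then continuous in $q$. Consequently
$$\sum_kW_{ik}\,g_{ik}(z)\le1,\quad\text{with equality whenever }P_i(z)<1.\tag{4}$$
Write $X_i=P_i(z_i)-V_i(s_i')\in[-1,1]$.

**Proof of Lemma 4.1.** If $P_i(z_i)=1$, then $X_i\ge0$. So (4) gives $X_i\sum_kW_{ik}g_{ik}(z_i)\le X_i$ in every case. Applying (4) also at $\tilde z_i$,
$$\sum_kW_{i+1,k}\le\sum_kW_{ik}+\frac{X_i}4+\frac{3\kappa}{16}.$$
The total starts at no more than 1 and grows by less than 1 per iteration, which proves the first claim. It also stays positive, so $\sum_i(-X_i)\le4+3\kappa N/4$. Finally, $\mathbb E_i[-X_i]=\mathbb E_{D_{\pi_i}}[TV_i-P_i]$, and the Azuma–Hoeffding inequality for variables in $[-1,1]$ gives the second claim. ∎

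**Proof of Lemma 4.2.** Fix $k$ and let $\xi_i=(e_{ik}-b_{ik})_+$. Write the update factor as $1+x+y$, where
$$x=\tfrac14g_{ik}(z_i)X_i\in[-\tfrac14,\tfrac14],\qquad y=\tfrac{3\kappa}{16}g_{ik}(\tilde z_i)\in[0,\tfrac3{16}].$$
Since $(1+x)(1+x+y)\le2$,
$$\frac1{1+x+y}=1-x+\frac{x^2}{1+x}-\frac y{(1+x)(1+x+y)}\le1-x+\frac43x^2-\frac y2.$$

Wherever $g_{ik}>0$, we have $P_i-TV_i=g_{ik}+u_{ik}-TV_i\ge g_{ik}-\xi_i$. With $g=g_{ik}(z_i)$ and $\xi=\xi_i(z_i)$, it follows that
$$\mathbb E_i\big[-x+\tfrac43x^2\,\big|\,z_i\big]\le-\frac{g(g-\xi)}4+\frac{g^2}{12}=\frac{g\xi}4-\frac{g^2}6\le\frac{3\xi^2}{32}.$$

Put $a_i=\frac3{32}\big(\kappa\,\mathbb E_\nu[g_{ik}]-\mathbb E_{D_{\pi_i}}[\xi_i^2]\big)$, which is determined before the sampling step. We have shown that $\mathbb E_i[W_{ik}/W_{i+1,k}]\le1-a_i\le e^{-a_i}$. Iterating,
$$\mathbb E\Big[\frac{p_k}{W_{N+1,k}}\exp\Big(\sum_ia_i\Big)\Big]\le1.$$
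By Markov's inequality, the variable inside exceeds $2/(\delta p_k)$ with probability at most $\delta p_k/2$. Otherwise $\sum_ia_i\le L_k$, because $W_{N+1,k}\le N+1$. Rearrange, use $32/3<11$, and take a union bound over $k$. ∎

**Proof of Theorem 4.1.** Work on the intersection of the events in the two lemmas, which does not depend on $\pi'$. Since $P_i\le u_{ik}+g_{ik}$ and $g_{ik}\ge0$,
$$\mathbb E_{D_{\pi'}}[P_i-TV_i]\le\mathbb E_{D_{\pi'}}[b_{ik}+e_{ik}]+c^{\pi'}_\nu\,\mathbb E_\nu[g_{ik}].$$
Lemma 4.2 bounds the average of the last term.

Next, $\sqrt{2\log(2/\delta)/N}\le\frac\kappa4+\frac{2L_k}{\kappa N}$ by the AM–GM inequality, and $4\le3L_k$ because $L_k\ge\log4$. The bound in Lemma 4.1 is therefore at most $\kappa+\frac{5L_k}{\kappa N}$. Average Lemma 3.1 over $i$, insert both bounds, and use $c^{\pi'}_\nu\ge1$. ∎

**Proof of Corollary 4.1.** Apply Theorem 4.1 to each copy with failure probability $\delta/(2G)$. The variables $C(z_i)/(1-\gamma)$ lie in $[0,1]$ and have conditional means $J(\pi_i)$. By Azuma–Hoeffding, with probability at least $1-\delta/2$, the average in every copy is within $\sqrt{\log(4G/\delta)/(2N)}$ of that copy's $J(\bar\pi)$.

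Fix $k$ and $\pi'$, and let $\kappa_*$ be the square root in the statement. Selecting a copy loses at most $\sqrt{2L_k'/N}\le\frac{\sqrt2}4H\kappa_*$.

If $\kappa_*>1$, the claim holds because Lemma 3.1 bounds the regret of every copy by $\bar\epsilon^{\pi'}_{\rm oc}+2H$. Otherwise $\kappa_*\in[N^{-1/2},1]$, and some copy has $\kappa$ within a factor $\sqrt2$ of $\kappa_*$. For that copy, $\kappa+\kappa_*^2/\kappa\le\frac3{\sqrt2}\kappa_*$. Finally, $\frac3{\sqrt2}+\frac{\sqrt2}4<\frac52$. ∎

**Proof of Corollary 4.2.** Fix a copy and a bar $b$. Let $e_i$ be the error of the learner's $i$th model, and let $f_i=(1-b)e_i$. Pinsker's inequality gives $e_i^2\le\frac12\mathrm{KL}$, so
$$\frac1N\sum_i\big(\mathbb E_\nu[f_i^2]+\mathbb E_{D_{\pi_i}}[f_i^2]\big)\le E:=\bar\epsilon^{\,b}_{\rm mdl}+\bar\epsilon^{\,b}_{\rm rgt}.$$
As $e_i\le1$, we have $e_i-b\le f_i$. Hence $\bar\epsilon_{\rm exc}(b)\le E$. By Cauchy–Schwarz and $D_{\pi'}\le c^{\pi'}_\nu\nu$, we also have $\bar\epsilon^{\pi'}_{\rm cmp}(b)\le2\mathbb E_{D_{\pi'}}[b]+\sqrt{c^{\pi'}_\nu E}$. Apply Corollary 4.1. ∎

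**Proof of Corollary 4.3.** In Theorem 4.1, a valid pair has $\bar\epsilon_{\rm exc}=0$, and $\kappa+16cL/(\kappa N)=8\sqrt{cL/N}$. ∎

## C. Proof of Theorem 5.1

For a finite measure $d$, write $d(f)=\sum_zd(z)f(z)$. Let $e_k=e_{M_k}$. The assumption on $N$ gives $\eta\le1/(8c)$.

**Step 1: the losses bound the cost.** Fix an iteration. Averaging the flow equations of the $q_k$ gives
$$q(s',a')=\pi_i(a'|s')\Big[(1-\gamma)\mu(s')+\gamma\sum_zq(z)\bar M_z(s')\Big].$$
So $q$ is the discounted distribution of $\pi_i$ under $\bar M$.

The measure $d(z)=\mathbb E_i[w_i\mathbf 1\{z_i=z\}]$ is the discounted measure of $\pi_i$ under the substochastic kernel $T_z(s')\bar M_z(s')$. This kernel is bounded entrywise by both $T$ and $\bar M$, so $d\le D_{\pi_i}$ and $d\le q$.

On the support of $q$, the kernel has total mass $1-\bar e(z)$, where $\bar e=\sum_kp_kr_ke_k$. Summing the flow equation of $d$ gives $d(1)=1-\gamma+\gamma(d(1)-d(\bar e))$, that is,
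$$1-d(1)=H\,d(\bar e).\tag{5}$$
Split $D_{\pi_i}$ into $d$ and $D_{\pi_i}-d$, and use $0\le C\le1-\gamma$. This gives
$$J(\pi_i)\le\frac{q(C)}{1-\gamma}+H\,d(\bar e)=\sum_kp_k\big(J_k+H\,d(r_ke_k)\big).$$
Since $d(r_ke_k)\le d(\hat r_ke_k)+q(r_k-\hat r_k)$, we conclude that $J(\pi_i)\le H\sum_kp_k\mathbb E_i[\ell_k]$.

**Step 2: the weights.** Let $x=\eta\ell_k$ and $y=12c\eta^2\hat r_k(\tilde z_i)$. Then $0\le x\le2\eta+\frac14\le\frac12$ and $0\le y\le3c\eta\le1$. Hence
$$\log(1-x+y)\ge\log(1-x)+\log(1+y)\ge-x-x^2+y/2.$$
Since $\sum_jp_j\hat r_j\le1$, the logarithm of the total weight grows by at most $-\eta\sum_jp_j\ell_j+12c\eta^2$ in each iteration. Compare the final weight of expert $k$ with the final total, take expectations, and use Step 1:
$$\frac{\mathbb E[J(\bar\pi)]}H\le\frac{\log K}{\eta N}+12c\eta+\frac1N\sum_i\mathbb E\big[\ell_k+\eta\ell_k^2-6c\eta\,\nu(\hat r_k)\big].\tag{6}$$
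Here $\ell_k$ and $\hat r_k$ are those of iteration $i$.

**Step 3: the comparator.** Take $k=(M,\pi')$ and $\epsilon=\mathbb E_{D_{\pi'}}[e_M]$. The derivation of (5), applied to this expert alone, yields a measure lying below both $q_k$ and $D_{\pi'}$ with mass at least $1-H\epsilon$. So the total variation distance between them is at most $H\epsilon$. It follows that
$$J_k\le J(\pi')+H\epsilon,\qquad q_k(e_k)\le\epsilon+H\epsilon,\qquad q_k(\hat r_k)\le c\,\nu(\hat r_k)+\frac{H\epsilon}{4\eta}.$$
The definition of $\hat r_k$ gives $q(r_k-\hat r_k)\le q_k(\mathbf 1\{r_k>\frac1{4\eta}\})\le4\eta\,q_k(\hat r_k)$. From $d\le q$ and $w_i\le1$ we get
$$d(\hat r_ke_k)\le q_k(e_k),\qquad\mathbb E_i[\ell_k^2]\le8+2d(\hat r_k^2)\le8+2q_k(\hat r_k).$$
The conditional mean of each summand in (6) is therefore at most
$$\frac{J_k}H+q_k(e_k)+8\eta+6\eta\big(q_k(\hat r_k)-c\,\nu(\hat r_k)\big)\le\frac{J(\pi')}H+\Big(2+\frac52H\Big)\epsilon+8\eta.$$
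To finish, note that $2+\frac52H\le\frac5{2(1-\gamma)}$ and $\frac{\log K}{\eta N}+20c\eta\le9\sqrt{c\log K/N}$. ∎

## D. Proofs for Section 6

Both constructions have two absorbing states, each with a single action. The *bad* state costs $1-\gamma$ per step. The *good* state and all other states cost nothing.

**Proof of Theorem 6.1.** Put $\beta=c/(2m)$ and $\alpha=\beta/(1-\gamma)\le\frac12$.

*Construction.* A large finite set $\mathcal X$ of decision states is split into $d$ equal blocks. The initial distribution spreads mass $\alpha$ uniformly over $\mathcal X$ and puts $(1-\alpha)/2$ on each absorbing state. The actions at $x\in\mathcal X$ are the pairs $(l,r)\in[m]\times\{0,1\}$, and we call $l$ the group.

An instance is specified by keys $r(x,l)\in\{0,1\}$ and a vector $\theta\in\{0,\dots,m\}^d$. At a state $x$ in block $j$, the action $(l,r)$ is *sound* if $l=\theta_j$ or $r=r(x,l)$. Sound actions lead to the bad state with probability $\frac14$, and unsound actions with probability $\frac34$. Otherwise the next state is good. The model $M$ treats all actions as sound, so $e_M=\frac12$ on unsound actions and $e_M=0$ elsewhere.

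The distribution $\nu$ puts mass $\frac14$ on each absorbing state. With the remaining mass it draws $x$ and $l$ uniformly, and then a uniform sound action in group $l$.

For $\lambda\in[m]^d$, the bar $b_\lambda$ is 1 at actions outside group $\lambda_j$ in block $j$, and 0 at all other pairs. The policy $\pi'_\lambda$ takes a uniform sound action in group $\lambda_j$. It is optimal, and $b_\lambda=e_M=0$ on its support. Its density ratio to $\nu$ is $2m\beta=c$ at decision states and at most 3 at absorbing states.

Draw the keys uniformly. For (a), draw $\theta$ uniformly from $[m]^d$. Then $b_\theta$ is valid, and we take $\pi'=\pi'_\theta$, which does not depend on the keys. For (b), set $\theta=0$ and use the constant vectors $\lambda=(l,\dots,l)$. Every policy gives $\mathcal X$ mass $\beta$, so $\sum_l\mathbb E_D[(e_M-b_l)_+^2]\le\beta/4$. The smallest term is at most $c/(8m^2)$.

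Start the output policy at a uniform decision state. Let $u$ be the probability that it takes an unsound action, and $v$ the probability that it takes group $\theta_j$, where $j$ is the block. Both are averaged over the instance and the training run. The expected regret is $\gamma\alpha u/2=H\beta u/2$, so it suffices to show that $u\ge\frac18$.

*Step 1: simplifying $\nu$.* Change $\nu$ so that it always uses the keyed action $(l,r(x,l))$. The key $r(x,\theta_j)$ is a fair bit that affects nothing else. The two experiments can thus be coupled unless two draws from $\nu$ share a decision state, and $u$ changes by at most $n^2/|\mathcal X|$. Steps 2 and 3 concern the modified experiment, in which transitions from $\nu$ do not depend on $\theta$.

*Step 2: the keys cannot be learned.* Fix $\theta$, a state $x$ in block $j$, a group $l\ne\theta_j$ and all keys except $r(x,l)$. Flipping this key changes the conditional law of each sample by at most $1/|\mathcal X|$ in total variation, since only draws or trajectories that start at $x$ are affected. The law of the output therefore changes by at most $(n+N)/|\mathcal X|$. Averaged over this key, the probabilities of the sound and the unsound action of group $l$ at $x$ differ by at most that amount. Summing over $l$ gives
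$$u\ge\frac{1-v}2-\frac{m(n+N)}{2|\mathcal X|}.$$

*Step 3: $v\le\frac12$.* In (b) we have $v=0$. In (a) with $N=0$ we have $v=1/m$.

In the remaining case, fix a block $j$, the keys and the other coordinates of $\theta$. Let $\mathbb P_l$ be the law of the training run when $\theta_j=l$. For a sampling policy, let $w_l$ be its probability of taking the unkeyed action of group $l$, given a start in block $j$. Then $\sum_lw_l\le1$. The laws of one transition under $\theta_j=0$ and $\theta_j=l$ differ in two ways.

- On decision pairs of total mass $\beta w_l/d$, the next-state law changes. Each such pair has KL divergence $\frac12\log3<0.55$.
- Mass $H\beta w_l/(2d)$ moves between the absorbing states, each of which has mass at least $\frac14$. By $\log t\le t-1$, this contributes at most $2(H\beta w_l/d)^2$ to the divergence. Since $\beta\le d/(6H^2)$, that is at most $\beta w_l/(3d)$.

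Each transition thus contributes at most $\beta w_l/d$. By the chain rule,
$$\frac1m\sum_{l=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\frac{N\beta}{dm}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_l$ is at most $\frac14$. Hence $v\le\frac1m+\frac14\le\frac12$, because $m\ge6$.

For $|\mathcal X|$ large enough, the three steps give $u\ge\frac18$ in the original experiment. Some instance has at least the average regret. ∎

**Proof of Theorem 6.2.** There are $h$ layers of $m$ states, with actions $\{0,1\}$, and $\mu$ is uniform on layer 1. The model $M$ moves to a uniform state of the next layer, and from layer $h$ to the good state. The class $\Pi$ consists of the open-loop action sequences.

Draw a secret $a^*\in\{0,1\}^h$ uniformly. In each layer, draw two disjoint uniformly random sets of $\zeta m$ states, called *traps* and *decoys*. A pair $(s,a)$ in layer $t$ is *faulty* if $s$ is a trap, or if $a\ne a^*_t$ and $s$ is not a decoy. Faulty pairs move to a uniform trap of the next layer, or from layer $h$ to the bad state. All other pairs follow $M$.

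The distribution $\nu$ puts mass $\frac14$ on each absorbing state. Otherwise it draws $t$ uniformly and tosses a fair coin. On heads it returns a uniform state of layer $t$ with action $a^*_t$. On tails it returns a uniform decoy of layer $t$ with action $1-a^*_t$.

Let $\pi'$ play $a^*$. It is in a trap at layer $t$ with probability at most $t\zeta$. So $D_{\pi'}$ gives each of its pairs in that layer mass at most $(1-\gamma)t/m\le1/m$, while $\nu$ gives each of them mass $1/(4hm)$. Thus $c^{\pi'}_\nu\le4h$. Moreover, $J(\pi')$, $\mathbb E_\nu[e_M]$ and $\mathbb E_{D_{\pi'}}[e_M]$ are all at most $h\zeta$.

Consider the $n$ transitions from $\nu$, the $N$ training trajectories and one trajectory of the output policy. Call the run *exceptional* if a draw from a whole layer produces a trap or a decoy, or if some nonabsorbing state is drawn twice. By taking $\zeta$ small and then $m$ large, we make the probability of this event smaller than any chosen $\omega>0$.

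We may generate the random sets by applying an independent uniform permutation to the state names in each layer. Until the run becomes exceptional, it can then be coupled exactly with the following ideal experiment:

- Each newly drawn state has a name uniform among the unused names of its layer.
- Each action drawn from $\nu$ within the layers is an independent fair bit, and such draws from layer $h$ lead to the good state.
- A trajectory ends in the good state exactly when its actions equal $a^*$.

In the ideal experiment, the run agrees up to its first success with a run in which every trajectory fails. That run is independent of $a^*$. So the probability of any success in $N+1$ trajectories is at most $(N+1)2^{-h}\le\frac12$.

The expected regret is therefore at least $\gamma^h(\frac12-\omega)-h\zeta$. Since $\gamma^h\ge\gamma^{1/(1-\gamma)}\ge\frac14$, this exceeds $\frac1{10}$ for small enough $\omega$ and $\zeta\le\epsilon/h$. ∎
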